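# ESTIMATION OF A MULTIVARIATE DISTRIBUTION WHEN EACH CENSORING TIME MAY DEPEND ON THE OTHER LIFETIMES

Claude

*Autonomous unpublished manuscript*

We consider $p$ lifetimes, each right censored by its own censoring time. A censoring time may depend on all the other lifetimes and censoring times, observed or not. It is assumed to be conditionally independent of its own lifetime given those variables. Suppose that the joint density with respect to a product measure is bounded away from zero and infinity, and that complete follow-up has positive probability. We show that the assumption then identifies the joint distribution, and that it is compatible with every distribution of the data whose density is bounded in the same way. For this class of densities we obtain a necessary and sufficient condition for identification of the joint law of lifetimes and censoring times in directed and undirected graphical models. Identification holds without complete follow-up if the density is positive and Hölder continuous on a closed cube. Unlike the univariate case, positivity of the density alone is not enough. Under the first set of conditions, if also the probability of surviving the last finite censoring time is positive and the density of the data can be estimated in $L^2$ at rate $o(n^{-1/4})$, we construct an estimator that converges weakly at rate $n^{1/2}$ and is optimal in the sense of the convolution theorem. It yields a least squares estimator for bounded variables when the response and all covariates are censored.

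AMS *subject classifications.* 62N01, 62G05, 62G20, 62H12.

*Key words and phrases.* Dependent censoring, multivariate survival, no self-censoring, graphical models, Volterra equation, convolution theorem.

**1. Introduction.** Let $Y=(Y_1,\dots,Y_p)$ be a vector of lifetimes, with $Y_j$ right censored by $C_j$. Nonparametric estimation of the distribution of $Y$ has mostly been studied with $C$ independent of $Y$ [Langberg and Shaked (1982), Dabrowska (1988), van der Laan (1996), Akritas and Van Keilegom (2003)]. Akritas (1994) pointed out that this is unrealistic in regression. For a censored response and one uncensored covariate he allowed the censoring time to depend on the covariate, obtained an optimal estimator of the joint distribution, and derived a least squares estimator from it. He left for further work the cases of several covariates and of a covariate that is itself censored.

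The second case raises a question of identification. If censoring depends on a censored variable, it depends on something that is not observed. Here we impose Akritas's assumption on every coordinate at once:

$$Y_j \text{ and } C_j \text{ are conditionally independent given } (Y_k,C_k)_{k\ne j},\qquad j=1,\dots,p. \tag{1.1}$$

This contains independent censoring and Akritas's model. It also allows, for a pair of twins, that the dropout time of each depends on the lifetime of the other. In general none of the conditioning vectors in (1.1) is observed, so one cannot compute a conditional Kaplan–Meier estimator and average it.

We prove that (1.1) nevertheless plays the role in $p$ dimensions that independence plays on the line. Among laws with densities bounded away from zero and infinity and a positive probability of complete follow-up, each distribution of the data arises from exactly one law satisfying (1.1). For $p=1$ this is the classical fact that independent censoring is identifying and untestable [Tsiatis (1975)]. The result remains true if the conditional odds ratios between $Y_j$ and $C_j$ are fixed at those of any other law in the class. It also determines which graphical models for $(Y,C)$ in this class are identified. Under two further conditions, on the end of follow-up and on a preliminary density estimator, we give an optimal $n^{1/2}$-consistent estimator of the distribution of $Y$.

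Two lines of earlier work are closest. Pruitt (1993) showed that bivariate distributions with full support are identifiable under conditional independence assumptions weaker than independence of $Y$ and $C$. We have not been able to compare his conditions with (1.1) in detail, and we claim no priority for uniqueness when $p=2$.

When each variable is either fully observed or missing, (1.1) is the no-self-censoring model of Shpitser (2016) and Sadinle and Reiter (2017), who proved identification. The latter also proved that the model does not restrict the data, and used it for sensitivity analysis. Malinsky, Shpitser and Tchetgen Tchetgen (2022) developed its semiparametric theory, and Nabi, Bhattacharya and Shpitser (2020) gave the graphical criterion for missing data. Those arguments rest on a finite recursion over missingness patterns, beginning with the complete cases. Under right censoring an uncensored observation still hides its censoring times, and the equations for different patterns involve one another. They form a nonlinear Volterra system, which we solve backward in time.

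Volterra equations are familiar in multivariate survival analysis under independent censoring [Gill and Johansen (1990)]. Identification of one lifetime under a prescribed dependence appears, with copulas, in Zheng and Klein (1995). Coarsening at random [Gill, van der Laan and Robins (1997)] is a different weakening of independence, in which censoring may depend on observed quantities only.

Section 2 states the assumptions and defines the estimator. Section 3 contains the identification results. Weak convergence and optimality are treated in Sections 4 and 5, and least squares in Section 6. Section 7 lists open questions. The letter $K$ denotes constants that may change between occurrences.

**2. Assumptions and definitions.** The variables $Y_j$ and $C_j$ take values in $[0,\infty]$. We observe $n$ independent copies $D(1),\dots,D(n)$ of

$$D=(D_1,\dots,D_p),\qquad D_j=(Z_j,\delta_j),\qquad Z_j=Y_j\wedge C_j,\qquad \delta_j=I(Y_j\le C_j).$$

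Let $\nu_j$ and $\kappa_j$ be probability measures on $[0,\infty]$. They may be discrete, continuous or mixed. Let $P_0$ be the law under which all $2p$ variables are independent, with $Y_j\sim\nu_j$ and $C_j\sim\kappa_j$. Write $E_0$ for expectation under $P_0$, and $Q_0$ for the law of $D$ under $P_0$. Identification requires the first two of the following assumptions, and estimation requires all four.

A1. For each $j$, $\kappa_j\{\infty\}>0$, and $\nu_j(c,\infty]>0$ for $\kappa_j$-almost every finite $c$.

A2. The law of $(Y,C)$ has a density $\rho$ with respect to $P_0$, and $\log\rho$ is bounded.

A3. There is an $\varepsilon_0>0$ such that $\nu_j(c,\infty]\ge\varepsilon_0$ for each $j$ and $\kappa_j$-almost every finite $c$.

Under A2 the data have $Q_0$-density $q=E_0[\rho\mid D]$, and $\log q$ is bounded. Split the sample into halves $I_1$ and $I_2$.

A4. For $k=1,2$, an estimator $\hat q_k$ of $q$ is computed from the observations outside $I_k$. It takes values in a fixed compact subinterval of $(0,\infty)$, and $\|\hat q_k-q\|_{L^2(Q_0)}=o_P(n^{-1/4})$.

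REMARK 2.1. The second part of A1 is a convention: censoring times at or beyond the upper endpoint of $Y_j$ are never seen, and are recorded as $\infty$. Assumptions A1 and A3 hold in each of the following cases.

(i) Follow-up has a horizon $\tau_j$. The lifetime is truncated at $\tau_j$ and has an atom there, and subjects followed up to $\tau_j$ have $C_j=\infty$, which has positive probability.

(ii) $Y_j$ is an uncensored covariate, so that $\kappa_j\{\infty\}=1$.

(iii) $Y_j>0$ is either observed, with positive probability, or missing, so that $C_j\in\{0,\infty\}$.

Condition (1.1) refers to the variables as so coded. It is not in general preserved by truncation.

REMARK 2.2. Suppose that $\nu_j$ and $\kappa_j$ are multiples of Lebesgue measure on a bounded interval plus finitely many atoms. Suppose also that $q$ has known positive upper and lower bounds and is Hölder of order $s>p/2$ on each of the resulting boxes. Then A4 holds. Indeed, the projection estimator on piecewise polynomials of mesh $h$ has squared risk $O(h^{2s}+n^{-1}h^{-p})$, and truncating it at the bounds does not increase the risk.

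Let $\mathcal L$ be the space of $u\in L^\infty(P_0)$ such that, for each $j$, the difference $u-u|_{c_j=\infty}$ does not depend on $y_j$. For a bounded function $\omega$ of $(y,c)$, put

$$\mathcal P(\omega)=\{\text{densities }\rho:\ \log\rho-\omega\in\mathcal L\}.$$

Under A2, condition (1.1) says that $\rho\in\mathcal P(0)$. More generally, two densities belong to a common $\mathcal P(\omega)$ exactly when, for every $j$, they have the same conditional odds ratios between $Y_j$ and $C_j$ given the other variables. We regard $\omega$ as fixed and known.

The variable $D_j$ takes values in $\mathcal E=([0,\infty]\times\{1\})\cup([0,\infty)\times\{0\})$. Let $\mu_j$ be the measure equal to $\nu_j$ on the first part of $\mathcal E$ and to $\kappa_j$ on the second, and let $\mu=\bigotimes\mu_j$. Then $dQ_0/d\mu=b=\prod b_j$, where $b_j(y,1)=\kappa_j[y,\infty]$ and $b_j(c,0)=\nu_j(c,\infty]$. This density is positive under A1, and bounded away from zero if A3 also holds.

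The *hidden partner* of $D_j$ is $W_j=(C_j,0)$ if $\delta_j=1$, and $W_j=(Y_j,1)$ if $\delta_j=0$. Under $P_0$ the $W_j$ are independent given $D$. The time in $W_j$ has law $\kappa_j$ conditioned on $[Z_j,\infty]$, or $\nu_j$ conditioned on $(Z_j,\infty]$, respectively. For $A\subset\{1,\dots,p\}$, let $D^A$ be $D$ with $D_j$ replaced by $W_j$ for $j\in A$. A function $\theta$ on $\mathcal E^p$ is taken to be zero when one of its arguments is $(\infty,0)$. Define

$$J\theta(Y,C)=\sum_A\theta(D^A). \tag{2.1}$$

The sum runs over the $2^p$ ways of choosing one of $(Y_j,1)$ and $(C_j,0)$ for each $j$. Lemma 3.1 shows that $\mathcal L$ is the range of $J$. If $\rho=\exp(\omega+J\theta)$, then $\log q=\Phi(\theta)$, where

$$\Phi(\theta)(v)=\theta(v)+\log E_0\Big[\exp\Big\{\omega+\sum_{A\ne\varnothing}\theta(D^A)\Big\}\ \Big|\ D=v\Big]. \tag{2.2}$$

The estimator is built in two steps. First solve $\Phi(\hat\theta_k)=\log\hat q_k$ and put $\hat\rho_k=\exp(\omega+J\hat\theta_k)$. Theorem 3.1 guarantees a unique solution, whether or not $\hat q_k$ integrates to one. Next, for a bounded function $f$ of $(Y,C)$, let $\xi_\rho f$ be the bounded function of the data that satisfies

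$$E_0\big[\rho\,\{\xi_\rho f(D)-f\}\,u\big]=0\qquad\text{for all }u\in\mathcal L. \tag{2.3}$$

It exists and is unique by Lemma 4.1. Equation (2.3) says that $\xi_\rho f(D)$ is conditionally unbiased for $f$ given $(C_A,Y_{A^c})$, for every $A$. We estimate $Pf=E_0[\rho f]$ by

$$\hat Pf=n^{-1}\sum_{k=1}^2\sum_{i\in I_k}\xi_{\hat\rho_k}f\big(D(i)\big). \tag{2.4}$$

The choice $f_y=I(Y\le y)$ gives the estimator $\hat F(y)$ of the distribution function $F(y)$ of $Y$. The sample splitting is as in Schick (1986).

REMARK 2.3. Order $\mathcal E$ by time, with $(z,1)$ before $(z,0)$. Hidden partners come later in this order. Hence, when the variables take finitely many values, (2.2) is solved by one backward pass with no iteration. For $p=1$ and $\omega=0$, inserting the observed frequencies (if all are positive) gives the Kaplan–Meier estimator. For one censored response with covariates and $\omega=0$, equation (2.3) defines the doubly robust transformation of Rubin and van der Laan (2007). Without censoring, $\hat F$ is the empirical distribution function. In general $\hat F$ need not be monotone.

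**3. Identification.** The main result of this section is the following.

THEOREM 3.1. *Let* A1 *hold and let $\omega$ be bounded. Then $\Phi$ is a bijection of $L^\infty(\mu)$ onto itself, and $\|\theta\|_\infty$ is bounded by a constant depending only on $P_0$, $\|\omega\|_\infty$ and $\|\Phi(\theta)\|_\infty$. Consequently, for every $Q_0$-density $q$ with $\log q$ bounded, there is exactly one $\rho\in\mathcal P(\omega)$ under which the data have density $q$.*

Thus the distribution of the data and the conditional odds ratios vary freely and together determine the law of $(Y,C)$. With $\omega=0$, condition (1.1) identifies this law and cannot be tested. The theorem follows from Lemmas 3.1–3.3 below.

REMARK 3.1. The measures $\nu_j$ and $\kappa_j$ need not be known for identification. Suppose that two laws satisfy A1 and A2 with different reference measures and give the same law of $D$. Comparing the laws of $D_j$ on $\{\delta_j=1\}$ shows that the two versions of $\nu_j$ have bounded densities with respect to each other. Comparing them on $\{\delta_j=0\}$ then shows the same for $\kappa_j$. So both laws satisfy A2 with a common $P_0$.

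Consider now a graph whose vertices are those of $Y_1,C_1,\dots,Y_p,C_p$ that are nondegenerate under $P_0$. Its model consists of the laws satisfying A2 that factorize according to it: over cliques if it is undirected, and into conditional densities given parents if it is directed and acyclic [Lauritzen (1996)].

COROLLARY 3.1. *Let* A1 *hold. The law of $(Y,C)$ is identified in the model of an undirected graph if and only if no $Y_j$ is adjacent to $C_j$. It is identified in the model of a directed acyclic graph if and only if no $Y_j$ is adjacent to $C_j$ or has a common child with $C_j$. If $Y_j$ is adjacent to $C_j$ and is not almost surely a function of $D_j$, then even the law of $Y_j$ is not identified.*

PROOF. Under the stated conditions no factor contains both $Y_j$ and $C_j$. So (1.1) holds and Theorem 3.1 applies.

For the converse, let $Y_j$ and $C_j$ be vertices. Then $W_j$ is not almost surely a function of $D_j$. Indeed, if $P_0(Y_j\le C_j<\infty)>0$, some uncensored observations are compatible with both finite and infinite $C_j$. Otherwise, given a censored observation, $Y_j$ has the nondegenerate law $\nu_j$. Hence there is a bounded $e(Y_j,C_j)\ne0$ with $E_0[e\mid D_j]=0$.

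If $Y_j$ and $C_j$ are adjacent, the density $1+\epsilon e$ lies in the model for small $\epsilon$ and gives the data the law $Q_0$, as does the density $1$. If they have a common child $U$, the same is true of $1+\epsilon e\,g(U)$, where $g$ is bounded, nonconstant and centered under $P_0$.

For the last assertion take $e=g(Y_j)-E_0[g(Y_j)\mid D_j]$, with $g$ bounded and strictly increasing. The mean of $g(Y_j)$ then changes by $\epsilon E_0e^2\ne0$. □

On the line, identification requires neither an atom of the censoring distribution at infinity nor bounds on the density. The next two theorems show how much of this survives for $p\ge2$. Their proofs are in Appendix B.

THEOREM 3.2. *Let two laws of $(Y,C)$ have strictly positive, Hölder continuous Lebesgue densities on $[0,1]^{2p}$. If both satisfy* (1.1) *and give the same law of $D$, they are equal.*

THEOREM 3.3. *Let $p=2$ and $\epsilon>0$. There are two laws of $(Y,C)$ on $\{1,2,\dots,\infty\}^4$ that give positive probability to every point, satisfy* (1.1) *and give the same law of $D$, while their laws of $Y$ are at total variation distance greater than $1-\epsilon$.*

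The laws in Theorem 3.3 have positive densities with respect to a product measure satisfying A1 and A3. So boundedness in A2 cannot be replaced by positivity.

We turn to the proof of Theorem 3.1. The three lemmas assume A1 and are proved in Appendix B.

LEMMA 3.1. *The operator $J$ is a bijection from $L^\infty(\mu)$ onto $\mathcal L$.*

LEMMA 3.2. *The map $\Phi$ is continuously differentiable on $L^\infty(\mu)$, with invertible derivative at every point. If $\|\theta\|_\infty,\|\theta'\|_\infty\le B$, then*

$$\|\theta-\theta'\|_\infty\le K\big\|e^{\Phi(\theta)}-e^{\Phi(\theta')}\big\|_\infty, \tag{3.1}$$

*where $K$ depends only on $B$, $\|\omega\|_\infty$ and $P_0$. Under* A3 *the same inequality holds for the norm of $L^2(\mu)$.*

LEMMA 3.3. *Let $\theta_s$, $0\le s<s^*$, be a continuous path in $L^\infty(\mu)$ with $\theta_0=0$ and $\|\omega\|_\infty+\|\Phi(\theta_s)\|_\infty\le\gamma$. Then $\|\theta_s\|_\infty$ is bounded by a constant depending only on $\gamma$ and $P_0$.*

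PROOF OF THEOREM 3.1. By Lemma 3.2 and the inverse function theorem, $\Phi$ is injective, its range is open and its inverse is continuous. Given $g\in L^\infty(\mu)$, put $g_s=(1-s)\Phi(0)+sg$ for $s\ge 0$. Let $[0,s^*)$ be the largest interval on which $g_s$ lies in the range, and put $\theta_s=\Phi^{-1}(g_s)$.

Suppose that $s^*\le1$. The path $\theta_s$ is bounded by Lemma 3.3, so by (3.1) it converges as $s\uparrow s^*$. Then $g_{s^*}$ lies in the range, which is open, and this contradicts the choice of $s^*$. Thus $g$ lies in the range. Lemma 3.3 gives the asserted bound, since $\|\Phi(0)\|_\infty\le\|\omega\|_\infty$. The last statement follows from Lemma 3.1, because $E_0\rho=\int q\,dQ_0=1$. □

**4. Weak convergence.** Let $\mathcal F$ be a countable, uniformly bounded class of functions of $(Y,C)$. Let $N(\epsilon)$ be its bracketing number in $L^2(P_0)$, and assume that $\int_0^1\{\log N(\epsilon)\}^{1/2}d\epsilon<\infty$.

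THEOREM 4.1. *Let* A1–A4 *hold, with $\rho\in\mathcal P(\omega)$. Then*

$$\sup_{f\in\mathcal F}\Big|\hat Pf-n^{-1}\sum_{i=1}^n\xi_\rho f\big(D(i)\big)\Big|=o_P(n^{-1/2}). \tag{4.1}$$

*The process $n^{1/2}(\hat P-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $\mathbb Z$ with covariance $\operatorname{Cov}\{\xi_\rho f(D),\xi_\rho f'(D)\}$.*

COROLLARY 4.1. *Under the same assumptions, $n^{1/2}(\hat F-F)$ converges weakly in $\ell^\infty([0,\infty]^p)$ to a centered Gaussian process.*

PROOF. The indicators $f_y$ have polynomial bracketing numbers under any law. The operators $\xi_\rho$ and $\xi_{\hat\rho_k}$ are given by finite signed kernels (see the proof of Lemma 4.1), so all the processes are right continuous in $y$. It therefore suffices to consider points $y$ with rational or infinite coordinates. □

The proof of the theorem uses two lemmas, proved in Appendix B. Both assume A1 and A3, and neither requires the functions $\rho$ and $\rho'$ to integrate to one.

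LEMMA 4.1. *Let $1/B\le\rho\le B$. For bounded $f$, equation* (2.3) *has a unique bounded solution, which is linear in $f$. Moreover $|\xi_\rho f|\le G|f|$, where $G$ is a positive linear operator that depends only on $B$ and $P_0$ and is bounded from $L^a(P_0)$ to $L^a(\mu)$ for $a=2,\infty$.*

LEMMA 4.2. *Let $\rho=e^{\omega+J\theta}$ and $\rho'=e^{\omega+J\theta'}$ lie between $1/B$ and $B$, and put $q=E_0[\rho\mid D]$ and $q'=E_0[\rho'\mid D]$. For $|f|\le1$,*

$$\big|E_0[\rho\{\xi_{\rho'}f(D)-f\}]\big|\le K\|q-q'\|_{L^2(\mu)}^2, \tag{4.2}$$

$$|\xi_{\rho'}f-\xi_\rho f|\le K\,G|\rho-\rho'|, \tag{4.3}$$

*and $\|\rho-\rho'\|_{L^2(P_0)}\le K\|q-q'\|_{L^2(\mu)}$.*

PROOF OF THEOREM 4.1. By Theorem 3.1 and A4, the functions $\rho$, $\hat\rho_1$ and $\hat\rho_2$ lie between $1/B$ and $B$ for a fixed $B$. Let $Q$ be the law of $D$ and let $Q_{n,k}$ be the empirical measure of the half $I_k$. The norms of $L^2(Q)$, $L^2(Q_0)$ and $L^2(\mu)$ are equivalent. Taking $u=1$ in (2.3) gives $Q\xi_\rho f=Pf$. Hence the difference in (4.1) is a weighted average, over $k=1,2$, of

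$$(Q_{n,k}-Q)(\xi_{\hat\rho_k}f-\xi_\rho f)+(Q\xi_{\hat\rho_k}f-Pf). \tag{4.4}$$

The second term is $o_P(n^{-1/2})$ uniformly in $f$, by (4.2) and A4.

If $l\le f\le m$ with $l$ and $m$ bounded, Lemma 4.1 gives $|\xi_\rho f-\xi_\rho l|\le G(m-l)$, and likewise for $\hat\rho_k$. Thus each of the classes $\{\xi_\rho f\}$ and $\{\xi_{\hat\rho_k}f-\xi_\rho f\}$ has $L^2(Q)$ bracketing numbers at most $N(\epsilon/K)$. By Lemma 4.2, the second class has an envelope whose $L^2(Q)$ norm $\eta_n$ tends to zero in probability.

Condition on the observations outside $I_k$. The bracketing maximal inequality [van der Vaart (1998), Corollary 19.35] bounds the expected supremum of the first term of (4.4) by

$$Kn^{-1/2}\int_0^{\eta_n}\{1+\log N(\epsilon/K)\}^{1/2}\,d\epsilon=o_P(n^{-1/2}).$$

This proves (4.1). The class $\{\xi_\rho f\}$ has a finite bracketing integral and is therefore Donsker [van der Vaart (1998), Theorem 19.5]. □

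**5. Asymptotic optimality.** We show that $\hat P$ has the optimality property that Beran (1977) established for the empirical distribution function and Akritas (1994) for his estimator. Let $g$ be a bounded function of the data with $Qg=0$. By Theorem 3.1, for large $n$ the density $q(1+n^{-1/2}g)$ corresponds to a unique law $P_{n,g}$ in $\mathcal P(\omega)$. An estimator $\tilde P$ with values in $\ell^\infty(\mathcal F)$ is *regular* if, under $P_{n,g}$, the process $n^{1/2}(\tilde P-P_{n,g})$ converges weakly to a tight limit that does not depend on $g$.

THEOREM 5.1. *Under the assumptions of Theorem* 4.1, *$\hat P$ is regular. The limit of every regular estimator is distributed as $\mathbb Z+\mathbb W$, where $\mathbb W$ is independent of $\mathbb Z$.*

PROOF. Apply (4.2) with the density of $P_{n,g}$ in the role of $\rho$ and the true density in the role of $\rho'$. Uniformly in $f\in\mathcal F$,

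$$n^{1/2}(P_{n,g}f-Pf)=Q(g\,\xi_\rho f)+O(n^{-1/2}). \tag{5.1}$$

The experiments are locally asymptotically normal with scores $g$, and these form a dense linear subspace of the centered functions in $L^2(Q)$. By (5.1) the parameter has a continuous linear derivative, whose coordinate $f$ is represented by $\xi_\rho f-Pf$.

In this situation the convolution theorem [van der Vaart and Wellner (1996), Theorem 3.11.2] states that the limit of a regular estimator is the sum of two independent elements, one of which is tight centered Gaussian with covariances equal to the inner products of these representers. That element is $\mathbb Z$. Finally, by (4.1) and Le Cam's third lemma, the limit of $n^{1/2}(\hat P-P)$ under $P_{n,g}$ is $\mathbb Z$ shifted by $Q(g\,\xi_\rho f)$. Together with (5.1) this gives regularity. □

REMARK 5.1. The argument is unchanged if $g$ is restricted to a dense linear subspace of bounded functions. In particular, knowing that $q$ is Hölder as in Remark 2.2 does not lower the bound.

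**6. Application to least squares estimation.** Suppose that the $Y_j$ are bounded. Take $Y_p$ as the response and $X=(1,Y_1,\dots,Y_{p-1})'$ as the covariate vector. Any of these variables may be censored. The matrix $\Sigma=P(XX')$ is assumed nonsingular. The least squares parameter and its estimator are

$$\beta=\Sigma^{-1}P(XY_p),\qquad \hat\beta=\{\hat P(XX')\}^{-1}\hat P(XY_p).$$

Neither linearity of the regression nor homoscedasticity is assumed.

THEOREM 6.1. *Under* A1–A4, *with $\rho\in\mathcal P(\omega)$,*

$$n^{1/2}(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^n\xi_\rho\{X(Y_p-X'\beta)\}\big(D(i)\big)+o_P(1).$$

*Hence $\hat\beta$ is asymptotically normal, and it is optimal in the sense of Theorem* 5.1.

PROOF. By linearity, $\hat\beta-\beta=\{\hat P(XX')\}^{-1}\hat P\{X(Y_p-X'\beta)\}$. Apply Theorem 4.1 to the finite class of products that occur. By (5.1) and the chain rule, the influence function obtained also represents the derivative of $\beta$, so the proof of Theorem 5.1 applies. □

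**7. Further research.**

1. Theorems 3.2 and 3.3 leave one case open: densities that are bounded away from zero and infinity but not Hölder continuous, when complete follow-up has probability zero. We also have no rate of estimation in the setting of Theorem 3.2.
2. With continuous covariates some restriction beyond boundedness is needed for uniform inference [Robins and Ritov (1997)]. We do not claim that the condition $s>p/2$ of Remark 2.2 is the weakest possible.
3. Assumption A2 excludes a censoring time shared by several coordinates. It would be useful to find the analogue of (1.1) for that design.

## APPENDIX A

**Results needed for the main proofs.** Define positive operators on functions on $\mathcal E^p$ by

$$V_j\theta=E_0[\theta(D^{\{j\}})\mid D],\qquad M=\prod_{j=1}^p(I+V_j)-I .$$

The $V_j$ act on different coordinates and commute, and $M\theta=\sum_{A\ne\varnothing}E_0[\theta(D^A)\mid D]$. For a function $r$ of $(Y,C)$ with $1/B\le r\le B$, put

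$$R_r\theta=\frac{E_0[r\,J\theta\mid D]}{E_0[r\mid D]}=\theta+N_r\theta .$$

By (2.1), $N_r$ is a positive kernel operator dominated by $B^2M$. An asterisk denotes the transpose with respect to $\mu$.

PROPOSITION A.1. (i) *Under* A1, *$M$ has spectral radius zero on $L^\infty(\mu)$. The operator $R_r$ is invertible on this space, and*

$$|R_r^{-1}g|\le H|g|,\qquad H=\sum_{k\ge0}(B^2M)^k .$$

(ii) *If* A3 *also holds, then $H$ and $H^*$ are bounded on $L^a(\mu)$ for $a=2,\infty$. Moreover $R_r^*$ is invertible on these spaces, and $|(R_r^*)^{-1}g|\le H^*|g|$.*

PROOF. (i) Consider the Markov chain on $\mathcal E$ that moves from a state to its hidden partner under $P_0$ and is killed at $(\infty,0)$. Then $V_j^k1$ is the probability that it survives $k$ steps. The chain alternates between lifetimes and censoring times. If it survives $k$ steps, it draws at least $l=\lfloor k/2\rfloor$ finite censoring times, and these are strictly increasing. Each is drawn from a law dominated by $\kappa_j/\kappa_j\{\infty\}$. Since $\kappa_j^{\otimes l}\{c_1<\dots<c_l\}\le1/l!$, we get

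$$\|V_j^k\|_\infty\le\kappa_j\{\infty\}^{-l}/l!. \tag{A.1}$$

So $V_j$ has spectral radius zero. The spectral radius is subadditive and submultiplicative on commuting operators, and $M$ is a polynomial in the $V_j$ without constant term. Hence $M$ has spectral radius zero too. The series $H$ therefore converges, and it dominates the Neumann series $\sum(-N_r)^k$ for $R_r^{-1}$.

(ii) Under A3, $V_j$ has a kernel with respect to $\mu_j$ that is bounded by a constant $K$. The kernel of $V_j^k=V_j^{k-1}V_j$ is then at most $K\|V_j^{k-1}\|_\infty$. Since $\mu_j(\mathcal E)\le2$, both $V_j^k$ and its transpose have norm at most $2K\|V_j^{k-1}\|_\infty$ on every $L^a(\mu)$. By (A.1), the argument of part (i) applies to $M$ and $M^*$ on these spaces. Finally, $N_r^*$ is dominated by $B^2M^*$. □

## APPENDIX B

**Proofs.**

PROOF OF LEMMA 3.1. This is the Möbius inversion that underlies the Hammersley–Clifford theorem. Let $\Pi_j$ set $c_j=\infty$. It is well defined on $L^\infty(P_0)$ because $\infty$ is an atom of $\kappa_j$. Every $u$ equals $\sum_Au_A$, where

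$$u_A=\prod_{j\in A}(I-\Pi_j)\prod_{j\notin A}\Pi_j\,u.$$

The term $u_A$ does not depend on $c_j$ for $j\notin A$, and it vanishes if $c_j=\infty$ for some $j\in A$. If $u\in\mathcal L$, it also does not depend on $y_j$ for $j\in A$. Define $\theta$ to be $u_A$ on the part of $\mathcal E^p$ where exactly the coordinates in $A$ are censored. Then $u=J\theta$. Conversely, $J\theta\in\mathcal L$, and $(J\theta)_A$ is the restriction of $\theta$ to that part. So $J$ is injective. □

PROOF OF LEMMA 3.2. The map $\Phi$ is a composition of bounded linear maps, the exponential and the logarithm. Its derivative at $\theta$ is $R_\rho$ with $\rho=e^{\omega+J\theta}$, which is invertible by Proposition A.1.

Let $\rho'=e^{\omega+J\theta'}$ and $r=\int_0^1\rho^s\rho'^{\,1-s}ds$. Then $\rho-\rho'=rJ(\theta-\theta')$. Taking conditional expectations,

$$\theta-\theta'=R_r^{-1}\Big(\frac{e^{\Phi(\theta)}-e^{\Phi(\theta')}}{E_0[r\mid D]}\Big).$$

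Both inequalities now follow from Proposition A.1. □

PROOF OF LEMMA 3.3. Write $\theta=\theta_s$. All inequalities are understood $\mu$-almost everywhere. By (2.2),

$$\Big|\theta(v)+\log E_0\Big[\exp\sum_{A\ne\varnothing}\theta(D^A)\ \Big|\ D=v\Big]\Big|\le\gamma. \tag{B.1}$$

For each $j$ and $\eta>0$ there is a $\tau$ with

$$\nu_j[\tau,\infty]>0,\qquad \kappa_j[\tau,\infty)\le\eta\,\kappa_j\{\infty\}. \tag{B.2}$$

Indeed, by A1, $\kappa_j$ has no finite mass at or beyond the upper endpoint of $\nu_j$. Take $\tau$ equal to that endpoint if it is an atom of $\nu_j$, and slightly below it otherwise.

We construct thresholds $\tau_j^0\le\dots\le\tau_j^p$ and constants $B_0\le\dots\le B_p$, depending only on $\gamma$ and $P_0$, such that for every set $I$ of $k$ indices and every $s$,

$$|\theta|\le B_k\quad\text{on}\quad S_I=\{v:\ z_j\ge\tau_j^k\text{ for all }j\notin I\}. \tag{B.3}$$

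The case $k=p$ is the lemma. Note that if $D\in S_I$, then every $D^A$ is in $S_I$ or has an argument $(\infty,0)$.

Suppose that the construction is complete below $k$. Put $\pi=\prod_j\kappa_j\{\infty\}\,\nu_j[\tau_j^{k-1},\infty]$ and $L_{-1}=B_{k-1}$. For $k=0$, omit the factors $\nu_j$ and put $L_{-1}=0$. For $l=0,\dots,p$ define

$$U_l=\gamma+\log(1/\pi)+2^pL_{l-1},\qquad L_l=\gamma+\log\{1+\exp(2^pU_l)\},$$

and let $B_k=L_p$. These constants do not involve $\tau^k$. Now choose $\tau_j^k\ge\tau_j^{k-1}$ satisfying (B.2), with $\eta$ so small that $p\eta\exp\{2^p(B_k+1)\}\le1$.

Fix $I$ with $|I|=k$. We show that

$$|\theta|\le B_k+1\text{ on }S_I\quad\Longrightarrow\quad|\theta|\le B_k\text{ on }S_I. \tag{B.4}$$

Let $S_{I,l}$ be the set of $v\in S_I$ with at most $l$ censored coordinates outside $I$. We prove by induction on $l$ that $|\theta|\le L_l$ on $S_{I,l}$. Let $D=v\in S_{I,l}$.

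For the upper bound, consider the event that $C_j=\infty$ for every uncensored $j$, and $Y_j\ge\tau_j^{k-1}$ for every censored $j\in I$. Its conditional probability is at least $\pi$. On this event there are three possibilities for $A\ne\varnothing$.

- If $A$ contains an uncensored index, then $\theta(D^A)=0$.
- If $A$ consists of censored indices and contains some $j\in I$, then $D^A\in S_{I\setminus\{j\}}$.
- If $A$ consists of censored indices outside $I$, then $D^A\in S_{I,l-1}$.

In each case $\theta(D^A)\ge-L_{l-1}$. By (B.1), $\theta\le U_l\le L_l$ on $S_{I,l}$.

For the lower bound, consider the event that $C_j=\infty$ for every uncensored $j\notin I$. On it, each $D^A$ lies in $S_{I,l}$ or has an argument $(\infty,0)$, so $\theta(D^A)\le U_l$. Its complement has conditional probability at most $p\eta$, and there $\theta(D^A)\le B_k+1$ by the hypothesis of (B.4). The expectation in (B.1) is thus at most $\exp(2^pU_l)+1$, which gives $\theta(v)\ge-L_l$. This proves (B.4).

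The essential supremum of $|\theta_s|$ on $S_I$ is continuous in $s$ and is zero at $s=0$. By (B.4) it never enters $(B_k,B_k+1]$, and (B.3) follows. □

PROOF OF THEOREM 3.2. Let $P_0$ be uniform on the cube, and let $\mathcal E=[0,1]\times\{0,1\}$. Given $D=v$, the hidden times are $z_j+(1-z_j)U_j$ with independent uniform $U_j$. This defines $E_0[\,\cdot\mid D=v]$ for all $v$, continuously in $v$ for continuous integrands.

Let $\rho$ and $\rho'$ be the two densities. The proof of Lemma 3.1, with $\infty$ replaced by $1$, gives $\log(\rho/\rho')=J\theta$. Here $\theta$ is Hölder of some order $a\in(0,1]$ and vanishes when an argument is $(1,0)$. With $r=\int_0^1\rho^s\rho'^{\,1-s}ds$, equality of the laws of $D$ and continuity give

$$E_0[rJ\theta\mid D=v]=0\qquad\text{for all }v. \tag{B.5}$$

We show by induction on $p$ that, for any positive continuous $r$ and any such $\theta$, (B.5) implies $\theta=0$. The case $p=0$ is trivial.

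If $v_j=(1,1)$, then $W_j=(1,0)$, and (B.5) is the same equation in dimension $p-1$ for the restriction of $\theta$. So $\theta$ vanishes whenever some $z_j=1$. Consequently $|\theta(v)|\le K\prod_j(1-z_j)^\alpha$ with $\alpha=a/p$. For $\lambda>0$ put

$$\varphi(z)=(1-z)^\alpha e^{-\lambda z},\qquad \|\theta\|=\sup_v\frac{|\theta(v)|}{\prod_j\varphi(z_j)}<\infty .$$

Direct integration gives

$$\frac1{1-z}\int_z^1\varphi\le\varphi(z)\min\Big\{\frac1{1+\alpha},\frac1{\lambda(1-z)}\Big\}. \tag{B.6}$$

Thus $\|V_j\|\le1/(1+\alpha)$, and $\prod(I+V_j)$ has an inverse of norm at most $(1+1/\alpha)^p$, whatever the value of $\lambda$.

Let $r_A=E_0[r\mid D,(W_j)_{j\in A}]/E_0[r\mid D]$. Then (B.5) reads

$$\prod_j(I+V_j)\,\theta=-\sum_{A\ne\varnothing}E_0[(r_A-1)\theta(D^A)\mid D].$$

The time in $W_j$ ranges over an interval of length $1-z_j$. By uniform continuity, $|r_A-1|\le\sum_{j\in A}w(1-z_j)$ for a bounded function $w$ with $w(0+)=0$. By (B.6), the right side has norm at most $p2^p\eta_\lambda\|\theta\|$, where

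$$\eta_\lambda=\sup_{0<x\le1}w(x)\min\{1,1/(\lambda x)\}\to0\qquad\text{as }\lambda\to\infty .$$

For large $\lambda$ we obtain $\|\theta\|\le\|\theta\|/2$, so $\theta=0$. □

PROOF OF THEOREM 3.3. Give the lifetime value $k$ the label $2k-1$ and the censoring value $k$ the label $2k$. Add two last labels $\infty_Y<\infty_C$. Consider nonnegative arrays $\phi$ whose rows are the labels of the first coordinate and whose columns are those of the second.

A value of $(Y,C)$ is a rectangle, formed by one row and one column of each type, lifetime and censoring. What is observed is its cell, that is, its smaller row and smaller column. Give each rectangle the product of its four corner entries as mass. If all entries are positive and the total mass is finite, the normalized measure satisfies (1.1).

We build two arrays in stages. At each stage finitely many labels, including the two infinite ones, are in use. The arrays will always agree on entries with an infinite label. They then give equal mass to every cell with an infinite label, since all four corners of such a rectangle have an infinite label.

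Start with the finite labels $1,\dots,5$. Let $\phi=1$ on $\{2,3\}^2$ and $\phi'=1$ on $\{2,5\}^2$, with all other entries zero. Both measures put unit mass on the cell $(2,2)$. Under the first $Y=(2,2)$, and under the second $Y=(3,3)$. Fix $\epsilon_k>0$ with $3\sum\epsilon_k<\epsilon/2$. Stage $k$ has two steps.

(a) Replace every zero entry in use, in both arrays, by one positive number. Take it so small that each measure gains mass at most $\epsilon_k$. The masses of the cells now differ by at most $2\epsilon_k$ in total.

(b) For each cell $(x,y)$ whose masses differ, by $d>0$ say, append a row $x'$ and a column $y'$ of its own. These have finite labels larger than all finite labels in use, and types opposite to those of $x$ and $y$. In the array with the smaller mass, say $\phi$, put

$$\phi(x,y')=\phi(x',y)=1,\qquad \phi(x',y')=d/\phi(x,y).$$

All other new entries of both arrays are zero. Also append zero rows and columns, so that the labels in use remain consecutive and their number increases.

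Row $x'$ has only two nonzero entries, and so does column $y'$. Hence the only rectangle of positive mass that uses either of them is $\{x,x'\}\times\{y,y'\}$. It has mass $d$ and lies in the cell $(x,y)$. After step (b) the two measures therefore agree on all cells again, and each has gained mass at most $3\epsilon_k$ during the stage.

A positive entry is never changed, so the measures increase and converge in total variation. The limiting arrays are positive everywhere. Their measures agree on all cells and have a common total mass less than $1+\epsilon/2$. After normalization, $Y=(2,2)$ has probability greater than $1-\epsilon/2$ under the first law, and $Y=(3,3)$ has probability greater than $1-\epsilon/2$ under the second. □

PROOF OF LEMMA 4.1. For a function $g$ of $(Y,C)$ and $v\in\mathcal E^p$, let $J^*g(v)$ be the $P_0$-integral of $g$ over the $p$ variables not specified by $v$. Then $E_0[gJ\theta]=\int(J^*g)\,\theta\,d\mu$. The operator $J^*$ is positive and is bounded from $L^a(P_0)$ to $L^a(\mu)$.

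With $q=E_0[\rho\mid D]$ and $\xi$ a bounded function of the data, we also have

$$E_0[\rho\,\xi(D)J\theta]=\int bq\,\xi\,R_\rho\theta\,d\mu=\int R_\rho^*(bq\xi)\,\theta\,d\mu .$$

By Lemma 3.1, equation (2.3) is therefore equivalent to $R_\rho^*(bq\,\xi_\rho f)=J^*(\rho f)$. By Proposition A.1(ii), its unique bounded solution is

$$\xi_\rho f=\frac1{bq}\sum_{k\ge0}(-N_\rho^*)^kJ^*(\rho f).$$

This is integration against a finite signed kernel. Since $bq$ is bounded away from zero, we may take $G=KH^*J^*$. □

PROOF OF LEMMA 4.2. Put $u=\log(\rho/\rho')=J(\theta-\theta')$. The functions $\theta$ and $\theta'$ are bounded in terms of $B$ and $\|\omega\|_\infty$, by the formula in the proof of Lemma 3.1. So Lemma 3.2 gives $\|u\|_{L^2(P_0)}\le K\|q-q'\|_{L^2(\mu)}$, and the last assertion follows.

Since $1+u\in\mathcal L$, equation (2.3) for $\rho'$ yields

$$E_0[\rho\{\xi_{\rho'}f(D)-f\}]=E_0[\rho'\{\xi_{\rho'}f(D)-f\}(e^u-1-u)].$$

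Here $\xi_{\rho'}f$ is bounded by Lemma 4.1, and $|e^u-1-u|\le Ku^2$. This proves (4.2).

Let $e=f-\xi_\rho f(D)$. By uniqueness in (2.3), $\xi_{\rho'}$ leaves functions of the data unchanged, and $\xi_{\rho'}(e\rho/\rho')=0$. Hence

$$\xi_{\rho'}f-\xi_\rho f=\xi_{\rho'}e=\xi_{\rho'}\{(1-\rho/\rho')e\}.$$

As $e$ is bounded, Lemma 4.1 gives (4.3). □

## REFERENCES

AKRITAS, M. G. (1994). Nearest neighbor estimation of a bivariate distribution under random censoring. *Ann. Statist.* **22** 1299–1327.

AKRITAS, M. G. and VAN KEILEGOM, I. (2003). Estimation of bivariate and marginal distributions with censored data. *J. Roy. Statist. Soc. Ser. B* **65** 457–471.

BERAN, R. (1977). Estimating a distribution function. *Ann. Statist.* **5** 400–404.

DABROWSKA, D. (1988). Kaplan–Meier estimate on the plane. *Ann. Statist.* **16** 1475–1489.

GILL, R. D. and JOHANSEN, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18** 1501–1555.

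GILL, R. D., VAN DER LAAN, M. J. and ROBINS, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics* 255–294. Springer, New York.

LANGBERG, N. A. and SHAKED, M. (1982). On the identifiability of multivariate life distribution functions. *Ann. Probab.* **10** 773–779.

LAURITZEN, S. L. (1996). *Graphical Models.* Oxford Univ. Press.

MALINSKY, D., SHPITSER, I. and TCHETGEN TCHETGEN, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *J. Amer. Statist. Assoc.* **117** 1415–1423.

NABI, R., BHATTACHARYA, R. and SHPITSER, I. (2020). Full law identification in graphical models of missing data: completeness results. *Proc. Mach. Learn. Res.* **119** 7153–7163.

PRUITT, R. C. (1993). Identifiability of bivariate survival curves from censored data. *J. Amer. Statist. Assoc.* **88** 573–579.

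ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

RUBIN, D. and VAN DER LAAN, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* **3**, Article 4.

SADINLE, M. and REITER, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika* **104** 207–220.

SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

SHPITSER, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. *Adv. Neural Inf. Process. Syst.* **29**.

TSIATIS, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Nat. Acad. Sci. U.S.A.* **72** 20–22.

VAN DER LAAN, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* **24** 596–627.

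VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

ZHENG, M. and KLEIN, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82** 127–138.
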